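# Optimal Recovery of Pairwise Interaction Tensors of Any Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A pairwise interaction tensor is a sum of low-rank matrices, each indexed by two of its modes. Chen, Lyu, King and Xu showed that a convex program recovers a three-way tensor of this kind from $O(\mu rn\log^2 n)$ random entries, where $\mu=\max\{\mu_0,\mu_1^2\}$ combines the standard and joint incoherence parameters. We determine the sample complexity up to a universal constant for every order $d\le n$ and every pattern of interactions. If $k$ pairs of modes interact and each mode lies in at most $\Delta$ of them, then $O(rn(k+\mu\Delta+\mu\log n))$ entries suffice, and for equal side lengths no estimator can do better. The logarithm does not multiply $k$, so with many interactions a constant multiple of the degrees of freedom is enough. For the original three-way program we prove the optimal bound $O(\mu_0rn\log n)$, with no joint incoherence assumption. Under arbitrary noise, the mean absolute error is at most a constant times the noise level per observation.

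## 1 Introduction

Data with several categorical attributes, such as user, item, time and place, form a tensor of which only a few entries are seen. Basic computational problems for general tensors are NP-hard [15], which motivates structured models. A widely used one, due to Rendle and Schmidt-Thieme [20], writes each entry as a sum of low-rank interactions between pairs of attributes. Factorization machines [19] apply this idea to many attributes.

Chen, Lyu, King and Xu [6] gave an exact recovery guarantee for this model. For three attributes, they showed that minimizing a weighted sum of nuclear norms succeeds with $O(\max\{\mu_0,\mu_1^2\}rn\log^2n)$ observations. Their bound has a spare logarithm, and through $\mu_1$ it can be quadratic in the rank. It also leaves open how the cost grows with the number of attributes.

A single matrix is now known to need $\Theta(\mu_0rn\log n)$ observations [14, 26]. One might therefore expect $k$ superimposed matrices to need $k$ times as many. In this paper, we show that the correct order is

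$$rn\,(k+\mu\Delta+\mu\log n),\qquad \mu=\max\{\mu_0,\mu_1^2\}, \tag{1}$$

where $\Delta$ is the largest number of matrices sharing a mode. Thus the logarithmic cost is paid only once. We prove that the convex program attains (1) and that each of the three terms is necessary. When $k$ is bounded, as in [6], we also remove $\mu_1$.

The usual golfing construction of a dual certificate [13] spends a fresh batch of samples in each of its rounds, which is too costly for (1). Instead, we bound the $L^1$ norm of the error by an empirical process argument, and separate the $k$ matrices with a square function inequality. To remove $\mu_1$, we add a certificate built one observation at a time from clipped residuals.

## 2 Recovering pairwise interaction tensors of any order

We first describe the model and the conditions under which it can be recovered. We then state the guarantees for exact and for noisy observations.

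**A matrix formulation.** Let $\mathcal X=[n_1]\times\dots\times[n_d]$ and $n=\max_an_a$. Throughout, $d\ge2$ and $n\ge\max\{d,3\}$. A tensor is a function on $\mathcal X$. For a pair of modes $e=\{a,b\}$, an $n_a\times n_b$ matrix is a function of $x_e=(x_a,x_b)$. Fix a set $\mathcal E$ of allowed pairs that covers every mode, and let $\mathcal H$ be the space of tensors

$$\mathcal T(x)=\sum_{e\in\mathcal E}A_e(x_e). \tag{2}$$

**Recovery problem.** We observe a fixed $\mathcal T\in\mathcal H$ at independent uniform locations $x^1,\dots,x^m$. Our results on exact recovery also cover the *subset model* of [6], in which the locations form a uniformly random set of size $m$.

**Recoverability: uniqueness.** The matrices in (2) are not unique, since a function of one mode can be moved between them. We fix a representation using the standard ANOVA decomposition. Let $\mathbb E_a$ average over $x_a$. The operators

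$$\Pi_\sigma=\prod_{a\in\sigma}(I-\mathbb E_a)\prod_{a\notin\sigma}\mathbb E_a,\qquad\sigma\subseteq[d],$$

are mutually orthogonal projections that sum to $I$. Let $\Sigma$ consist of the empty set, the singletons and the pairs in $\mathcal E$. Assign each $\sigma\in\Sigma$, in any way, to a pair $\pi(\sigma)\in\mathcal E$ containing it. Put

$$P_e=\sum_{\sigma:\,\pi(\sigma)=e}\Pi_\sigma,\qquad S_e=\operatorname{range}P_e.$$

Then $\mathcal H$ is the orthogonal sum of the matrix spaces $S_e$. Every $H\in\mathcal H$ thus has unique *blocks* $H_e=P_eH\in S_e$, and from now on $A_e=P_e\mathcal T$.

For $d=3$, allow all three pairs and assign $\emptyset$ and $\{1\}$ to $\{1,2\}$, $\{2\}$ to $\{2,3\}$, and $\{3\}$ to $\{3,1\}$. This gives exactly the spaces $S_A,S_B,S_C$ of [6].

Call $e$ *active* if $A_e\ne0$. Let $k\ge1$ be the number of active pairs, and let $\Delta$ be the largest number of active pairs containing one mode.

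**Recoverability: incoherence.** Suppose that every block has rank at most $r$. For $e=\{a,b\}$, let the columns of $U_e$ and $V_e$ be the singular vectors in a compact SVD of $A_e$. We use the conditions of [4, 6], with $\mu_0\ge1$.

**A0.** Every row of $U_e$ has squared norm at most $\mu_0r/n_a$, and every row of $V_e$ has squared norm at most $\mu_0r/n_b$.

**A1.** Every entry of $U_eV_e^T$ has absolute value at most $\mu_1\sqrt{r/(n_an_b)}$.

The joint incoherence condition A1 can be expensive. A positive semidefinite block of rank $r$ forces $\mu_1^2\ge r$ [7].

**Exact recovery from noiseless entries.** Write $\|M\|_{\rm tr}=\|M\|_*/\sqrt{n_an_b}$ for the normalized nuclear norm of an $n_a\times n_b$ matrix. Consider the program

$$\underset{X_e\in S_e}{\text{minimize}}\ \sum_{e\in\mathcal E}\|X_e\|_{\rm tr}\qquad\text{subject to}\quad\sum_{e\in\mathcal E}X_e(x^t_e)=\mathcal T(x^t),\quad t\in[m]. \tag{3}$$

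**Theorem 1.** *There is a universal constant $C$ with the following property. Let the blocks of $\mathcal T$ have rank at most $r$ and satisfy A0, and let $\beta\ge1$. Suppose that either*

*(a) A1 holds and $m\ge C\beta\,rn\,(k+\mu_0\Delta+\mu_0\log n+\mu_1^2)$, or*

*(b) $m\ge C\beta\,k\mu_0rn\log n$.*

*Then $(A_e)_{e\in\mathcal E}$ is the unique minimizer of (3) with probability at least $1-n^{-\beta}$. The same holds in the subset model.*

Only active pairs enter these bounds. One may therefore let $\mathcal E$ contain all pairs, without knowing which blocks vanish.

For $d=3$, multiplying the objective by $\sqrt{n_1n_2n_3}$ gives the program of [6]. Part (b) then strengthens their Theorem 1 as follows.

**Corollary 1.** *Under A0 alone, the program of [6] recovers a three-way pairwise interaction tensor from $m\ge C\beta\mu_0rn\log n$ entries, with probability at least $1-n^{-\beta}$.*

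**Stable recovery from noisy entries.** Suppose we observe $y_t=\mathcal T(x^t)+\zeta_t$, where $\sum_t\zeta_t^2\le\epsilon_1^2$. The noise may depend on the locations. For $\epsilon_2\ge\epsilon_1$, replace the constraints in (3) by

$$\sum_{t=1}^m\Big(\sum_eX_e(x_e^t)-y_t\Big)^2\le\epsilon_2^2. \tag{4}$$

**Theorem 2.** *Assume the hypotheses of Theorem 1, with independent locations. With probability at least $1-n^{-\beta}$, for all such noise, every minimizer $\hat{\mathcal T}=\sum_eX_e$ under constraint (4) satisfies*

$$\frac1{|\mathcal X|}\sum_{x\in\mathcal X}|\hat{\mathcal T}(x)-\mathcal T(x)|\le8\sqrt\beta\ \frac{\epsilon_1+\epsilon_2}{\sqrt m}.$$

This error is measured in a different norm from that of [6, Theorem 2]. Its order $\epsilon_1/\sqrt m$ cannot be improved, because both constant tensors $\pm\epsilon_1/\sqrt m$ are consistent with the data $y=0$.

The proofs are in the supplementary material, which follows the references.

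**Related work.** The closest result is [6], and we know of no later improvement of its exact recovery bound. Zhang et al. [27] treat a wider class of three-way quadratic tensors and prove approximate recovery, with a sample size polynomial in the rank and the inverse accuracy. Foucart and Shao [10] study worst-case completion of tensors dominated by low-order ANOVA terms, without rank assumptions.

For a single matrix, Y. Chen [7] removed A1, and Ding and Chen [9] obtained $O(\mu_0rn\log n\log(2\mu_0r))$. Hariri [14] and Yan et al. [26] recently reached $O(\mu_0rn\log n)$, using trace moments and U-statistics respectively. This matches the lower bound of Candès and Tao [5]. The case $d=2$ of Theorem 1(b) is their result. Their theorems do not apply when each observation mixes several unknown matrices, and we do not use them.

Several ideas in our proofs come from earlier work. Rademacher bounds for the absolute loss over nuclear norm balls appear in Foygel and Srebro [11]. Pairing a projected Rademacher sum with the $L^1$ norm comes from subspace embeddings [24, 8]. Lemma 2 is a form of known inequalities for Hoeffding decompositions and U-statistics [3, 16, 12, 21], and we include a short proof. Our certificate builds on golfing [13], randomized Kaczmarz steps [23], the row and column norms of [7], and the hyperbolic cosine potential of Spencer [22]. The logarithmic term of our lower bound adapts the argument of [5].

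## 3 Optimality of the sample bound

The next result applies to every estimator, including randomized ones that know the active pairs.

**Theorem 3.** *Let $n_1=\dots=n_d=n\ge16$ and $4\le\mu\le n/r$. Fix any $k\ge1$ pairs in $\mathcal E$, with maximum degree $\Delta$. Consider the tensors with these active pairs whose blocks have rank at most $r$ and satisfy A0 and A1 with $\mu_0=\mu_1^2=\mu$. If an estimator recovers each of them with probability at least $1/2$, then*

$$m\ge\tfrac1{96}\,rn\,(k+\mu\Delta+\mu\log n).$$

*For $d\ge3$ this also holds in the subset model.*

The first term counts parameters. The second arises when all blocks sharing a mode concentrate on the same slices. The third is the coupon collector cost of one block.

Theorems 1(a) and 3 establish (1) for every interaction graph, and Theorem 3 also shows that Corollary 1 is optimal. The table lists some cases.

| Active pairs | Sample complexity |
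|---|---|
| all pairs, $d=3$ | $\Theta(\mu_0rn\log n)$, without A1 |
| a path on $d$ modes | $\Theta(rn(d+\mu\log n))$ |
| a star on $d$ modes | $\Theta(\mu rn(d+\log n))$ |
| all pairs of $d$ modes | $\Theta(rn(d^2+\mu d+\mu\log n))$ |

In the last case, once $d\ge\max\{\mu,\sqrt{\mu\log n}\}$, program (3) needs only $O(d^2rn)$ entries. This is the order of the number of parameters.

## 4 Conclusion

We determined the sample complexity of incoherent pairwise interaction tensors up to a universal constant, and showed that a convex program attains it stably. For a bounded number of interactions, standard incoherence alone gives the optimal rate. We have not shown that $\mu_1^2$ can be deleted from Theorem 1(a) when $k$ is unbounded. The sharp dependence on unequal side lengths and the range $d>n$ also remain open.

## References

[1] A. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 2016.

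[2] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford, 2013.

[3] J. Bourgain. Walsh subspaces of $L^p$-product spaces. *Séminaire d'Analyse Fonctionnelle*, 1979–80.

[4] E. Candès and B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.*, 2009.

[5] E. Candès and T. Tao. The power of convex relaxation: near-optimal matrix completion. *IEEE Trans. Inf. Theory*, 2010.

[6] S. Chen, M. Lyu, I. King and Z. Xu. Exact and stable recovery of pairwise interaction tensors. *NIPS*, 2013.

[7] Y. Chen. Incoherence-optimal matrix completion. *IEEE Trans. Inf. Theory*, 2015.

[8] M. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.

[9] L. Ding and Y. Chen. Leave-one-out approach for matrix completion: primal and dual analysis. *IEEE Trans. Inf. Theory*, 2020.

[10] S. Foucart and J. Shao. Worst-case completion of tensors with approximately few ANOVA terms. arXiv:2609.38749, 2026.

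[11] R. Foygel and N. Srebro. Concentration-based guarantees for low-rank matrix reconstruction. *COLT*, 2011.

[12] E. Giné, R. Latała and J. Zinn. Exponential and moment inequalities for U-statistics. *High Dimensional Probability II*, 2000.

[13] D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inf. Theory*, 2011.

[14] E. Hariri. Optimal matrix completion. arXiv:2611.40571, 2026.

[15] C. Hillar and L.-H. Lim. Most tensor problems are NP-hard. *JACM*, 2013.

[16] W. Johnson and G. Schechtman. Sums of independent random variables in rearrangement invariant function spaces. *Ann. Probab.*, 1989.

[17] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[18] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge, 2014.

[19] S. Rendle. Factorization machines. *ICDM*, 2010.

[20] S. Rendle and L. Schmidt-Thieme. Pairwise interaction tensor factorization for personalized tag recommendation. *WSDM*, 2010.

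[21] M. Rzeszut. Weighted and multivariate Johnson–Schechtman inequalities with application to interpolation theory. arXiv:1906.01448, 2019.

[22] J. Spencer. Balancing games. *J. Combin. Theory Ser. B*, 1977.

[23] T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.*, 2009.

[24] M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. AMS*, 1990.

[25] J. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 2011.

[26] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu and B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.

[27] H. Zhang, V. Sharan, M. Charikar and Y. Liang. Recovery guarantees for quadratic tensors with sparse observations. arXiv:1811.00148, 2018.

# Supplementary material

## A Preliminaries

**Notation.** The letter $C$ denotes universal constants that may change from line to line, while $C_0$ and $C_1$ are fixed. Put

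$$K=\min\{\mu_0r,n\},\qquad q=2\log n,$$

so that $1\le K\le n$ and $2\le q\le n$. For a random variable $Y$, write $\|Y\|_{L^q}=(\mathbb E|Y|^q)^{1/q}$. Taking a maximum of at most $n^4$ variables costs a factor $n^{4/q}<8$ in this norm. We use this fact without comment.

For functions on $\mathcal X$, including matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ refer to the uniform probability measure. Put $\|H\|_\Omega^2=\frac1m\sum_tH(x^t)^2$. For a matrix $M$ on $e=\{a,b\}$, with spectral norm $\|M\|$, put

$$\|M\|_{\rm op}=\|M\|/\sqrt{n_an_b},\qquad|M|_{a,i}^2=\mathbb E[M^2\mid x_a=i].$$

Then $|\langle M,M'\rangle|\le\|M\|_{\rm op}\|M'\|_{\rm tr}$.

For a tuple $F=(F_e)_{e\in\mathcal E}$ of arbitrary matrices and $H\in\mathcal H$, put $\langle F,H\rangle=\sum_e\langle F_e,H_e\rangle$, $\|F\|_2^2=\sum_e\|F_e\|_2^2$, and

$$[F]^2=\|F\|_2^2+\max_{a,i}\sum_{e\ni a}|F_e|_{a,i}^2+\max_e\|F_e\|_\infty^2.$$

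On matrices indexed by $e=\{a,b\}$, the projection $P_e$ is a combination of $I,\mathbb E_a,\mathbb E_b,\mathbb E_a\mathbb E_b$ whose coefficients have absolute sum at most $5$. It therefore increases $\|\cdot\|_\infty$ and $\|\cdot\|_{\rm op}$ by a factor of at most $5$.

**Descent directions.** Define the orthogonal projection $Q_e$ and the matrix $W_e$ by

$$Q_eM=M-(I-U_eU_e^T)M(I-V_eV_e^T),\qquad W_e=\sqrt{n_an_b}\,U_eV_e^T.$$

Both are zero for inactive pairs. By A0,

$$\|W_e\|_2^2\le r,\qquad|W_e|_{a,i}^2\le K,\qquad\|W_e\|_\infty\le K. \tag{5}$$

Put $H_e^\perp=(I-Q_e)H_e$ and $\mathcal N(H)=\sum_e\|H_e^\perp\|_{\rm tr}$.

Let $W_e'$ be formed from $H_e^\perp$ as $W_e$ is formed from $A_e$. Then $\|W_e+W_e'\|_{\rm op}\le1$, and testing against this matrix gives

$$\|A_e+H_e\|_{\rm tr}\ge\|A_e\|_{\rm tr}+\langle W_e,H_e\rangle+\|H_e^\perp\|_{\rm tr}.$$

Call $H\in\mathcal H$ a *descent direction* if $\sum_e\|A_e+H_e\|_{\rm tr}\le\sum_e\|A_e\|_{\rm tr}$. Every descent direction thus satisfies

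$$\mathcal N(H)\le|\langle W,H\rangle|. \tag{6}$$

**Evaluation at an entry.** Let $\delta_e(x)$ be the matrix with entry $n_an_b$ at $x_e$ and zeros elsewhere. Put $D_e(x)=P_e\delta_e(x)$ and $\Gamma_e(x)=Q_eD_e(x)$. These depend only on $x_e$, and $\langle D_e(x),M\rangle=(P_eM)(x)$. Hence, for $H\in\mathcal H$,

$$H(x)=\langle D(x),H\rangle=\langle\Gamma(x),H\rangle+\sum_e\langle D_e(x),H_e^\perp\rangle. \tag{7}$$

**Lemma 1.** *For every pair $e$, location $x$ and matrix position $z$, the quantities $\|\Gamma_e(x)\|_2^2$, $\|\Gamma_e(x)\|_\infty$ and $\mathbb E_x\Gamma_e(x)(z)^2$ are at most $CKn$. Also $\mathbb E_x\|\Gamma_e(x)\|_2^2\le Crn$. For $a\in e$ and $i\in[n_a]$, there is a function $w=w_{e,a,i}$ on $[n_a]$ with*

$$|\Gamma_e(x)|_{a,i}^2\le w(x_a),\qquad\mathbb Ew\le CKn,\qquad w\le CKn^2.$$

*Proof.* Let $p_a=n_aU_eU_e^T$ and $p_b=n_bV_eV_e^T$. Their entries are at most $K$ in absolute value. The entry of $Q_e\delta_e(x)$ at $z$ is

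$$\kappa(x,z)=n_a\mathbf 1_{x_a=z_a}\,p_b(x_b,z_b)+p_a(x_a,z_a)\big(n_b\mathbf 1_{x_b=z_b}-p_b(x_b,z_b)\big).$$

Since $Q_e$ is an orthogonal projection, $\kappa$ is symmetric and positive semidefinite, and

$$\mathbb E_z\kappa(x,z)^2=\kappa(x,x)\le2Kn,\qquad\mathbb E_x\kappa(x,x)=\operatorname{rank}Q_e\le2rn.$$

In particular $|\kappa|\le2Kn$. The two terms of $\kappa$ are orthogonal as functions of $z_b$, so

$$|Q_e\delta_e(x)|_{a,i}^2\le w^0(x_a):=Kn_a^2\mathbf 1_{x_a=i}+n\,p_a(x_a,i)^2.$$

Here $\mathbb Ew^0\le2Kn$ and $w^0\le2Kn^2$. This proves all the claims with $Q_e\delta_e(x)$ in place of $\Gamma_e(x)$.

Averaging $\delta_e(x)(z)$ over a coordinate of $z$ is the same as averaging over that coordinate of $x$. So $\Gamma_e(x)$ is a combination of averages of $Q_e\delta_e(x)$ over coordinates of $x$, with total absolute weight at most $5$. The claims follow by convexity, with $w=25(w^0+\mathbb Ew^0)$. ∎

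**Probabilistic tools.** We use Gaussian concentration, the bounded differences inequality [2], and the following published results.

**(T1)** *Talagrand's inequality* [2, Chapter 12]. Let $Y_t$ be i.i.d. centered Euclidean vectors with $|Y_t|\le L$. Put $s^2=\sum_t\mathbb E|Y_t|^2$ and $s_*^2=\sup_{|u|\le1}\sum_t\mathbb E\langle u,Y_t\rangle^2$, so that $s_*\le s$. Then

$$\Big\|\,\big|\textstyle\sum_tY_t\big|\,\Big\|_{L^q}\le C(s+\sqrt q\,s_*+qL).$$

For i.i.d. scalars in $[0,L]$, centering gives $\|\sum_tY_t\|_{L^q}\le C(\sum_t\mathbb EY_t+qL)$.

**(T2)** *Symmetrization and contraction* [17, Lemma 6.3 and Theorem 4.12]. For a bounded set $\mathcal B$ of functions and independent uniform signs $\xi_t$,

$$\Big\|\sup_{H\in\mathcal B}\Big|\|H\|_1-\frac1m\sum_t|H(x^t)|\Big|\Big\|_{L^q}\le4\,\Big\|\sup_{H\in\mathcal B}\Big|\frac1m\sum_t\xi_tH(x^t)\Big|\Big\|_{L^q}.$$

**(T3)** *Gaussian matrices* [1, Theorem 3.1]. Let $X$ have both dimensions at most $n$ and independent centered Gaussian entries. Let $s^2$ be the largest row or column sum of the variances, and $s_*^2$ the largest variance. Then $\mathbb E\|X\|\le C(s+s_*\sqrt{\log n})$. By Gaussian concentration, the same bound holds for the $L^q$ norm of $\|X\|$.

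**(T4)** *Matrix Freedman inequality* [25, Corollary 1.3]. Let $Y_t$ be martingale differences with both dimensions at most $n$ and $\|Y_t\|\le L$. Suppose that $\sum_t\mathbb E_{t-1}Y_tY_t^T$ and $\sum_t\mathbb E_{t-1}Y_t^TY_t$ have norm at most $v$, where $\mathbb E_{t-1}$ conditions on the past. Then

$$\mathbb P\Big(\big\|\textstyle\sum_tY_t\big\|\ge u\Big)\le2n\exp\Big(-\dfrac{u^2}{2v+2Lu/3}\Big).$$

**(T5)** *Bonami's lemma* [18, Section 9.1]. A polynomial $f$ of degree at most two in independent uniform signs satisfies $\|f\|_4\le3\|f\|_2$. By Hölder's inequality, $\|f\|_2\le9\|f\|_1$.

## B Controlling the $L^1$ norm from the sample

The constant in the next inequality does not depend on the number of blocks.

**Lemma 2.** *There is a universal $C_0$ such that $|\langle F,H\rangle|\le C_0[F]\,\|H\|_1$ for every tuple $F$ and every $H\in\mathcal H$.*

*Proof.* For $u\in\mathbb R^d$, let $T_u=\prod_a(u_aI+(1-u_a)\mathbb E_a)$. Then

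$$T_uH=\sum_{\sigma\in\Sigma}\Big(\prod_{a\in\sigma}u_a\Big)\Pi_\sigma H,$$

and $T_u$ is an $L^1$ contraction when $u\in[0,1]^d$.

Given a sign vector $\xi$, put $u(s)=\mathbf 1-s(\mathbf 1-\xi)/2$ and $f(s)=T_{u(s)}H$. Since $f$ has degree at most two in $s$,

$$T_\xi H=f(2)=3f(0)-8f(1/2)+6f(1).$$

Thus $\|T_\xi H\|_1\le17\|H\|_1$. Average over $\xi$ and apply (T5) at each $x$. Each block is a sum of at most four components $\Pi_\sigma H$, so

$$\mathbb E\Big(\sum_eH_e^2\Big)^{1/2}\le2\,\mathbb E\Big(\sum_\sigma(\Pi_\sigma H)^2\Big)^{1/2}\le306\,\|H\|_1. \tag{8}$$

Now let $S=(\sum_eF_e^2)^{1/2}$. Sorting the pairs by their intersection with a given $e$ shows that $\mathbb E[S^2\mid x_e]\le2[F]^2$. Hence $\mathbb P(S\le2[F]\mid x_e)\ge1/2$. Since $F_eH_e$ depends only on $x_e$, Cauchy–Schwarz gives

$$\sum_e\mathbb E|F_eH_e|\le2\,\mathbb E\Big[\mathbf 1_{S\le2[F]}\sum_e|F_eH_e|\Big]\le4[F]\ \mathbb E\Big(\sum_eH_e^2\Big)^{1/2}.$$

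Together with (8), this proves the lemma. ∎

For the next two lemmas, let $\xi_t$ be independent uniform signs and put

$$G_e=\frac1m\sum_t\xi_tD_e(x^t),\qquad F_e=\frac1m\sum_t\xi_t\Gamma_e(x^t).$$

**Lemma 3.** *If $m\ge nq$, then $\big\|\max_e\|G_e\|_{\rm op}\big\|_{L^q}\le C\sqrt{n/m}$.*

*Proof.* It suffices to treat one pair $e=\{a,b\}$. Writing $\mathbf e_i$ for the standard basis vectors, we have $\|G_e\|_{\rm op}\le5\|X\|$, where

$$X=\frac{\sqrt{n_an_b}}m\sum_t\xi_t\,\mathbf e_{x_a^t}\mathbf e_{x_b^t}^T.$$

By Jensen's inequality, replacing the signs by standard Gaussians costs at most a factor $\sqrt{\pi/2}$ in $L^q$. Given the locations, the entries are then independent Gaussians with variances $n_an_bN_{ij}/m^2$, where $N_{ij}$ counts the samples with $x_e^t=(i,j)$. We bound the two parameters in (T3).

By (T1), each row count has $L^q$ norm at most $C(m/n_a+q)$, and similarly for columns. Therefore

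$$\|s^2\|_{L^q}\le C\big(n/m+qn^2/m^2\big)\le Cn/m.$$

Each $N_{ij}$ is binomial with mean $\nu=m/(n_an_b)$. Since $\exp(q/4)=\sqrt n$, we have $\mathbb E\exp(qN_{ij}/4)\le\exp(\nu\sqrt n)$. It follows that $\|qN_{ij}\|_{L^q}\le C(\nu\sqrt n+q)$, and so

$$\|qs_*^2\|_{L^q}\le C\big(\sqrt n/m+qn^2/m^2\big)\le Cn/m.$$

Apply (T3) conditionally on the locations, and then take the $L^q$ norm over them. ∎

**Lemma 4.** *If $B\ge1$ and $m\ge Bn(rk+K\Delta+Kq)$, then $\big\|[F]\big\|_{L^q}\le C/\sqrt B$.*

*Proof.* Only active pairs contribute. We treat the three parts of $[F]$ separately, using Lemma 1 throughout.

*Entries.* By (T1), each entry of each $F_e$ has $L^q$ norm at most

$$C\big(\sqrt{qKn/m}+qKn/m\big)\le C/\sqrt B.$$

*Total norm.* We have $\mathbb E\|\Gamma(x)\|_2^2\le Crkn$ and $\|\Gamma(x)\|_2^2\le CkKn$. For a tuple $M$ with $\|M\|_2\le1$, the function

$$\sum_e\langle\Gamma_e(x),M_e\rangle=\sum_e(P_eQ_eM_e)(x)$$

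has second moment at most $1$, because the spaces $S_e$ are orthogonal. Thus (T1) gives

$$\big\|\|F\|_2\big\|_{L^q}\le C\Big(\sqrt{rkn/m}+\sqrt{q/m}+q\sqrt{kKn}/m\Big)\le C/\sqrt B.$$

For the last term we used $m\ge Bn\sqrt{kKq}$ and $q\le n$.

*Slices.* Fix $a$ and $i$, and put $Y_e=|F_e|_{a,i}$ for active $e\ni a$. By (T1),

$$\|Y_e\|_{L^q}\le C\big(\sqrt{qKn/m}+qn\sqrt K/m\big)\le C/\sqrt B.$$

This handles the at most two pairs $\pi(\emptyset)$ and $\pi(\{a\})$. Every other pair $e=\{a,b\}$ has $\mathbb E_bP_e=0$, so $\Gamma_e(x)$ has mean zero over $x_b$. In the rest of the proof, sums and maxima over $e$ range over these other active pairs containing $a$.

Condition on all the $\xi_t$ and $x_a^t$. The variables $Y_e$ are then independent, since they depend on different modes $b$. Each $F_e$ is a sum of independent centered terms, whose seminorms $|\cdot|_{a,i}$ are at most $\sqrt{w_{e,a,i}(x_a^t)}/m$. Put

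$$v=\max_e\ \frac1{m^2}\sum_tw_{e,a,i}(x_a^t).$$

The conditional mean of $Y_e$ is at most $\sqrt v$. By bounded differences, the conditional probability that $Y_e\ge(1+u)\sqrt v$ is at most $\exp(-u^2/2)$. So, for a suitable $C$, each $\exp(Y_e^2/(Cv))$ has conditional mean at most $2$.

By independence, $\exp(\sum_eY_e^2/(Cv))$ has conditional mean at most $2^\Delta$. Hence $\sum_eY_e^2$ has conditional $L^q$ norm at most $Cv(\Delta+q)$. Finally, (T1) gives

$$\|v\|_{L^q}\le C\big(Kn/m+qKn^2/m^2\big)\le CKn/m.$$

Therefore $\|\sum_eY_e^2\|_{L^q}\le CKn(\Delta+q)/m\le C/B$. Taking maxima over entries and slices completes the proof. ∎

**Proposition 1.** *There are universal constants $C,C_1$ with the following property. Let $m\ge Cn(rk+K\Delta+K\log n)$ and $\theta=C_1\sqrt{n/m}$. With probability at least $1-n^{-2}$,*

$$\|H\|_1\le2\|H\|_\Omega+\theta\,\mathcal N(H)\qquad\text{for all }H\in\mathcal H. \tag{9}$$

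*Proof.* Let $\mathcal B=\{H\in\mathcal H:\|H\|_1+\theta\mathcal N(H)\le1\}$, and let $Z$ be the supremum on the left of (T2). For $H\in\mathcal B$, equation (7) and Lemma 2 give

$$\Big|\frac1m\sum_t\xi_tH(x^t)\Big|=\Big|\langle F,H\rangle+\sum_e\langle G_e,H_e^\perp\rangle\Big|\le C_0[F]+\theta^{-1}\max_e\|G_e\|_{\rm op}.$$

By (T2) and Lemmas 3 and 4, $\|Z\|_{L^q}\le1/6$ when $C$ and $C_1$ are large. Hence $\mathbb P(Z>1/2)\le3^{-q}\le n^{-2}$.

When $Z\le1/2$, homogeneity gives, for all $H\in\mathcal H$,

$$\|H\|_1\le\frac1m\sum_t|H(x^t)|+\frac12\big(\|H\|_1+\theta\mathcal N(H)\big).$$

The sample average is at most $\|H\|_\Omega$, and (9) follows. ∎

## C A certificate without joint incoherence

This section is needed only for part (b) of Theorem 1.

**Proposition 2.** *Assume A0 and $m\ge CkKn\log n$, with $C$ a large universal constant. With probability at least $1-n^{-2}$,*

$$|\langle W,H\rangle|\le12\sqrt{kK}\,\|H\|_\Omega+\tfrac14\mathcal N(H)+C_0\|H\|_1\qquad\text{for all }H\in\mathcal H. \tag{10}$$

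*Proof.* We start from a multiple of $W$ and drive a residual tuple $R$ toward zero, using one observation per step.

**Step 1: a potential and a clipped direction.** For each pair $e=\{a,b\}$ and position $z$, define three seminorms on tuples:

$$\rho_0(R)=|R_e(z)|,\qquad\rho_1(R)=\sqrt K\,|R_e|_{a,z_a},\qquad\rho_2(R)=\sqrt K\,|R_e|_{b,z_b}.$$

Let $\phi(u)=\cosh u-1$, $c_0=1$ and $c_1=c_2=1/K$. Suppressing the dependence of $\rho_j$ on $e$ and $z$, put

$$\Phi(R)=\sum_e\mathbb E_z\sum_{j=0}^2c_j\,\phi(\rho_j(R))=\sum_e\mathbb E_z\Big[R_e(z)^2\sum_{j=0}^2\frac{\phi(\rho_j(R))}{\rho_j(R)^2}\Big].$$

Ratios at zero are defined by continuity. The second form holds because $\rho_1$ depends only on $z_a$ and $\rho_2$ only on $z_b$. It shows that $\|R\|_2^2\le\Phi(R)$.

With $\rho_*=\max_j\rho_j(R)$, define

$$g_e(z)=\frac{R_e(z)}{\max\{1,\rho_*\}}.$$

Then $\|g\|_2\le\|R\|_2$, and $\rho_j(g)\le1$ for all $e,z,j$.

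We have $u\sinh u\ge\max\{1,u\}\phi(u)$ for $u\ge0$, and $\phi(u)/u^2$ is increasing. Keeping only the largest $\rho_j$, the derivative of $\Phi$ in direction $g$ therefore satisfies

$$\Phi'(R)[g]=\sum_e\mathbb E_z\Big[R_eg_e\sum_j\frac{\sinh\rho_j(R)}{\rho_j(R)}\Big]\ge\sum_e\mathbb E_z\Big[R_e^2\,\frac{\phi(\rho_*)}{\rho_*^2}\Big]\ge\frac13\Phi(R). \tag{11}$$

**Step 2: the coefficient of an observation.** Suppose that $R$ vanishes on inactive pairs, and put $\gamma=\sum_eP_eg_e$. We claim that

$$|\gamma|\le5k,\qquad\mathbb E\gamma^2\le\min\{\Phi(R),k/K\},\qquad\mathbb E[\gamma^2\mid x_a]\le Ck/K,\qquad\mathbb E[\gamma^2\mid x_e]\le Ck. \tag{12}$$

The first bound follows from $|g_e|\le1$. The second follows from orthogonality of the $S_e$ and $\|g_e\|_2^2\le1/K$.

For the other two, write $\gamma=\sum_\sigma\Pi_\sigma g_{\pi(\sigma)}$, a sum with at most $4k$ nonzero terms. Condition on $x_\tau$, where $|\tau|\le2$. Terms with different sets $\sigma\setminus\tau$ are conditionally orthogonal, and at most four terms share such a set.

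Each $\Pi_\sigma$ is a signed sum of at most four averaging operators, and averaging does not increase the norm $f\mapsto\max_{x_\tau}\mathbb E[f^2\mid x_\tau]^{1/2}$. Therefore

$$\mathbb E[\gamma^2\mid x_\tau]\le256\,k\,\max_e\max_{x_\tau}\mathbb E[g_e^2\mid x_\tau].$$

The maximum is at most $1/K$ when $|\tau|=1$, and at most $1$ when $|\tau|=2$. This proves (12).

**Step 3: the iteration.** Put $\lambda=12\log n$, $\eta=8\lambda/m$ and $R^0=(\lambda/K)W$. At step $t$, form $g^t$ and $\gamma_t$ from $R^{t-1}$, and set

$$N_e^t=\gamma_t(x^t)D_e(x^t)-P_eg_e^t,\qquad R_e^t=R_e^{t-1}-\eta\,(g_e^t+Q_eN_e^t).$$

Inactive blocks of $R^t$ stay zero. Since $\mathbb E_x[\gamma(x)D_e(x)]=P_e\gamma=P_eg_e$, each $N_e^t$ is a martingale difference.

Fix the past, and write $R=R^{t-1}$ and $J=R^t-R^{t-1}$. Then $\mathbb EJ=-\eta g$, and $J-\mathbb EJ$ is the centered version of $-\eta\gamma(x^t)\Gamma(x^t)$. Lemma 1 and (12) give

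$$\rho_j(J)\le C\eta kKn,\qquad\mathbb E\rho_j(J)^2\le C\eta^2kKn,\qquad\mathbb E\|J\|_2^2\le C\eta^2kKn\,\Phi(R). \tag{13}$$

In detail, the first bound uses $|\gamma|\le5k$ and $\rho_j(\Gamma(x))\le CKn$. The second follows by conditioning on $x_e$ or on one mode:

$$\mathbb E\big[\gamma(x)^2\,\Gamma_e(x)(z)^2\big]\le Ck\cdot CKn,\qquad K\,\mathbb E\big[\gamma(x)^2w(x_a)\big]\le K\cdot\frac{Ck}K\cdot CKn.$$

The third uses $\|\Gamma(x)\|_2^2\le CkKn$ and $\mathbb E\gamma^2\le\|g\|_2^2\le\Phi(R)$.

By the hypothesis on $m$, we may take $\eta kKn$ smaller than any fixed constant. In particular $\rho_j(J)\le1$. On a Euclidean space, the Hessian of $v\mapsto\cosh|v|$ has norm at most $\cosh|v|$. Since $\cosh(u+1)\le3\cosh u$, Taylor's theorem gives

$$\Phi(R+J)\le\Phi(R)+\Phi'(R)[J]+2\sum_e\mathbb E_z\sum_jc_j\big(1+\phi(\rho_j(R))\big)\rho_j(J)^2.$$

Note that $\sum_e\mathbb E_z\sum_jc_j\rho_j(J)^2=3\|J\|_2^2$. Taking expectations and using (11) and (13),

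$$\mathbb E\,\Phi(R+J)\le\big(1-\eta/3+C\eta^2kKn\big)\Phi(R)\le(1-\eta/4)\,\Phi(R).$$

By (5), $\rho_j(R^0)\le\lambda$, so $\Phi(R^0)\le3k\exp(\lambda)$. Consequently

$$\mathbb E\,\Phi(R^m)\le3k\exp(\lambda-\eta m/4)=3k\,n^{-12}\le n^{-9}.$$

Put $\bar R=(K/\lambda)R^m$. Then $[\bar R]^2\le(1+n+n^2)\|\bar R\|_2^2\le n^4\Phi(R^m)$. By Markov's inequality, $[\bar R]\le1$ except with probability $n^{-5}$.

**Step 4: the certificate.** For $H\in\mathcal H$, equation (7) and $P_eH_e=H_e$ give

$$\gamma_t(x^t)H(x^t)=\sum_e\langle g_e^t+Q_eN_e^t,H_e\rangle+\sum_e\langle N_e^t,H_e^\perp\rangle.$$

Multiply by $\eta K/\lambda=8K/m$ and sum over $t$. The first sum telescopes, so

$$\langle W,H\rangle=\frac{8K}m\sum_t\gamma_t(x^t)H(x^t)-\sum_e\langle M_e,H_e^\perp\rangle+\langle\bar R,H\rangle,\qquad M_e=\frac{8K}m\sum_tN_e^t. \tag{14}$$

We bound the three terms in turn.

For the first, the variables $\gamma_t(x^t)^2$ lie in $[0,25k^2]$ and have conditional means at most $k/K$. Apply the scalar case of (T4) with $u=mk/K$, $L=25k^2$ and $v=Lu$. It gives $\frac1m\sum_t\gamma_t(x^t)^2\le2k/K$, except with probability $2n\exp(-m/(CkK))\le n^{-5}$. By Cauchy–Schwarz, the first term is then at most $12\sqrt{kK}\|H\|_\Omega$ in absolute value.

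For the second, $\|M_e\|_{\rm op}\le5\|\sum_t(X_t-\mathbb E_{t-1}X_t)\|$, where

$$X_t=\frac{8K}m\sqrt{n_an_b}\ \gamma_t(x^t)\,\mathbf e_{x_a^t}\mathbf e_{x_b^t}^T.$$

By (12), $\|X_t\|\le CkKn/m$ and

$$\mathbb E_{t-1}X_tX_t^T=\frac{64K^2n_b}{m^2}\operatorname{diag}_i\big(\mathbb E[\gamma_t^2\mid x_a=i]\big)\preceq\frac{CkKn}{m^2}\,I.$$

The same bound holds for $X_t^TX_t$, and centering only decreases these matrices. Apply (T4) with $u=1/20$ and $L=v=CkKn/m$, and take a union bound over $\mathcal E$. This gives $\max_e\|M_e\|_{\rm op}\le1/4$, except with probability $n^{-5}$. The second term is then at most $\mathcal N(H)/4$ in absolute value.

The third term is at most $C_0\|H\|_1$ in absolute value, by Step 3 and Lemma 2.

None of the three exceptional events depends on $H$, and their total probability is at most $3n^{-5}\le n^{-2}$. ∎

## D Proof of Theorems 1 and 2

First let $\beta=1$. We claim that, with probability at least $1-1/n$,

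$$\|H\|_1\le4\|H\|_\Omega\qquad\text{for every descent direction }H. \tag{15}$$

Since $\Delta\le k$, either hypothesis of Theorem 1 implies that of Proposition 1. So (9) holds except with probability $n^{-2}$.

*Case (a).* By (5) and A1, $[W]^2\le rk+K\Delta+\mu_1^2r$. The bound on $m$ therefore gives $\theta C_0[W]\le1/2$. By (6) and Lemma 2, every descent direction satisfies $\theta\mathcal N(H)\le\frac12\|H\|_1$. Substituting in (9) gives (15).

*Case (b).* Except with further probability $n^{-2}$, inequalities (6) and (10) give

$$\mathcal N(H)\le16\sqrt{kK}\,\|H\|_\Omega+\tfrac43C_0\|H\|_1.$$

The bound on $m$ gives $16\theta\sqrt{kK}\le1$ and $\frac43C_0\theta\le\frac14$. So (9) yields $\|H\|_1\le3\|H\|_\Omega+\frac14\|H\|_1$, which is (15). The total failure probability is at most $2n^{-2}\le1/n$.

For general $\beta$, take $\lceil\beta\rceil$ disjoint batches of size $m'=\lfloor m/\lceil\beta\rceil\rfloor\ge m/(4\beta)$. After enlarging $C$, the claim applies to each batch. The batches are independent, so (15) holds for at least one of them with probability at least $1-n^{-\beta}$. On that event, every descent direction satisfies

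$$\|H\|_1\le8\sqrt{\beta/m}\ \Big(\sum_{t=1}^mH(x^t)^2\Big)^{1/2}. \tag{16}$$

In both programs $\mathcal T$ is feasible, so the error $H$ of any minimizer is a descent direction. Under constraint (4), the last factor in (16) is at most $\epsilon_1+\epsilon_2$. This proves Theorem 2. In program (3) that factor is zero. Hence $H=0$, all its blocks vanish, and Theorem 1 follows for independent locations.

For the subset model, enlarge $\{x^1,\dots,x^m\}$ to size $m$ by adding uniformly chosen new locations. By symmetry, the resulting set is uniform. The added constraints are satisfied by $\mathcal T$, so it remains the unique minimizer. ∎

## E Proof of Theorem 3

**A family of tensors.** Let $h$ be the least even integer greater than $2n/(\mu r)$. Since $4\le\mu\le n/r$, we have $h\le4n/(\mu r)$ and $rh\le n$. Choose disjoint sets $I_1,\dots,I_r\subseteq[n]$ of size $h$.

Let column $l$ of $U\in\mathbb R^{n\times r}$ take the values $\pm h^{-1/2}$ equally often on $I_l$, and vanish elsewhere. Let

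$$V_{jl}=\sqrt{2/n}\,\cos\big(\pi l(j-\tfrac12)/n\big),\qquad j\in[n],\ l\in[r].$$

Both matrices have orthonormal columns that sum to zero. The matrix $UV^T$ satisfies A0 and A1 strictly, because

$$n\|U_{i\cdot}\|^2\le n/h<\mu r,\qquad n\|V_{j\cdot}\|^2\le2r<\mu r,\qquad n^2(UV^T)_{ij}^2\le2n/h<\mu r.$$

Choose a mode $a^*$ of degree $\Delta$, and make it the row mode of every prescribed pair containing it. For each of the $k$ prescribed pairs, set

$$A_e=U(V+Z_e)^T,\qquad Z_e\in\mathbb R^{n\times r},\quad\mathbf 1^TZ_e=0.$$

These matrices have zero row and column sums, so $A_e\in S_e$. The tuple $Z$ ranges over a space of dimension $kr(n-1)$, and the map from $Z$ to the tensor is affine and injective.

The projections onto the singular spaces and the matrix $U_eV_e^T$ vary continuously among matrices of rank $r$. So all $Z$ in a small ball about zero give tensors in the class of the theorem.

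Draw $Z$ uniformly from this ball. Call the sample *injective* if the map from $Z$ to the observed values is injective. Fix a sample that is not injective, and fix the estimator's internal randomness. The estimator is then correct on at most one point of each fiber of this affine map. The fibers have positive dimension, so it succeeds with probability zero. The sample must therefore be injective with probability at least $1/2$. We draw three consequences.

**Parameters.** Injectivity requires $m\ge kr(n-1)$.

**A shared mode.** The $\Delta r(n-1)$ parameters of the pairs containing $a^*$ affect only entries with $x_{a^*}\in I_1\cup\dots\cup I_r$. Injectivity requires at least that many such samples, and their expected number is $mrh/n$. By Markov's inequality,

$$m\ge\frac{\Delta n(n-1)}{2h}\ge\frac{\mu\Delta r(n-1)}8.$$

**Missed columns.** Suppose that $m\le\mu rn\log n/32$. Fix a prescribed pair $e$ with row mode $a$ and column mode $b$. The $n$ sets

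$$B_j=\{x:x_a\in I_1,\ x_b=j\},\qquad j\in[n],$$

are disjoint, and each has measure $p=h/n^2\le1/16$. Our supposition gives $pm\le(\log n)/8$.

In the subset model with $d\ge3$, we also have $m\le|\mathcal X|/2$. So in either model, each successive draw hits $B_j$ with conditional probability at most $2p$. Thus $B_j$ is missed with probability at least

$$(1-2p)^m\ge\exp(-4pm)\ge n^{-1/2}.$$

Conditioned on missing $B_j$, the sample is drawn from its complement, which makes any other $B_{j'}$ no more likely to be missed. The number $Y$ of missed sets therefore has mean $\nu\ge\sqrt n\ge4$ and variance at most $\nu$. By Chebyshev's inequality,

$$\mathbb P(Y\le1)\le\frac{\nu}{(\nu-1)^2}\le\frac49.$$

If two sets $B_j$ and $B_{j'}$ are missed, adding a multiple of $\mathbf e_j-\mathbf e_{j'}$ to the first column of $Z_e$ changes no observation. So the sample is injective with probability at most $4/9$, a contradiction. Hence $m>\mu rn\log n/32$.

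The three bounds together give

$$m\ge\frac{rn}{32}\max\{k,\ \mu\Delta,\ \mu\log n\}\ge\frac{rn}{96}\,(k+\mu\Delta+\mu\log n).\qquad∎$$
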